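\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\g{{\boldsymbol{g}}}

\begin{document}

\title{A Counting Proof of the Scheduling Guarantee for Energy-Constrained Over-the-Air Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated edge learning (FEEL), battery-powered devices are scheduled before their energy consumption is known. Sun, Zhou, Niu and G\"und\"uz gave an online scheduler that works with energy estimates, and used Lyapunov drift to bound its loss relative to the offline optimum and its energy overuse. In this work, we prove both bounds by counting. A device scheduled in $k$ of $T$ rounds can raise its virtual queue in only $k$ rounds, and can add to the bound on the excess loss only in the other $T-k$. The loss bound then follows from $k(T-k)\le T^2/4$, and the energy bound holds for a reason unrelated to the scheduling rule. The proof needs no Lyapunov function, no telescoping sum and no auxiliary policy, and it sharpens both bounds. The original statement and its proof define one constant in two different ways. We show that the definition in the proof is the correct one, by giving a two-round counterexample for the other.
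\end{abstract}

\begin{IEEEkeywords}
Federated edge learning, device scheduling, virtual queues, estimation error, counting argument.
\end{IEEEkeywords}

\section{Introduction}

Federated learning lets many devices train one model while keeping their data local \cite{McMahan}. In federated edge learning (FEEL), the updates travel to a parameter server (PS) over a wireless channel, and analog transmission allows the channel itself to add them up \cite{Zhu,Amiri}. Each round of participation drains a finite battery. The PS must therefore ration the devices over the whole training period, without knowing the future channels or gradients.

The usual tool for this task is Lyapunov optimization \cite{NeelyBook}, which prices energy by the length of a virtual queue. A sample-path drift analysis against policies that can see the future is developed in \cite{NeelyUniversal}, and a guarantee of this type is obtained for client selection under long-term energy budgets in \cite{Xu}. Over-the-air aggregation adds a difficulty, since the transmit energy depends on a gradient that has not yet been computed when the decision is taken. This is treated by Sun, Zhou, Niu and G\"und\"uz in \cite{Sun}, where the scheduler uses estimated energies. Their main result, \cite[Theorem 2]{Sun}, bounds the cumulative loss and the energy overuse in the presence of estimation error.\footnote{Theorem and appendix numbers, and our comments on wording, refer to the arXiv version of \cite{Sun}.} Quadratic Lyapunov drift remains the method of analysis in recent work on split inference \cite{Tang} and vehicular federated learning \cite{Yan}.

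The proof in \cite{Sun} bounds the single-round and $T$-round drifts of a quadratic function of the queues. It compares the scheduler with an auxiliary policy that knows the true energies, compares that policy with the offline optimum, and finally extracts the energy bound from the accumulated drift. We show that this machinery can be replaced by one observation: \emph{the rounds in which a queue grows and the rounds in which it does harm are disjoint}.

This paper makes three contributions.

1) We give a self-contained counting proof of the guarantee established in \cite{Sun}, with the same constants and no further assumption.

2) The same proof lowers the coefficient of the estimation error from $T(T-1)$ to $\lfloor T^2/4\rfloor$, where $T$ is the number of rounds. It also removes the weight parameter, the offline loss and the estimation error from the energy bound.

3) We resolve a mismatch in \cite{Sun}, where a constant $\theta_n$ contains the scheduling indicator in the proof but not in the statement. Without the indicator the loss bound is false in general, and we give a valid replacement for that case.

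Two ingredients are borrowed. Testing the per-round decision against the offline one, and bounding a queue by the sum of its increments, are standard steps \cite{NeelyBook,NeelyUniversal} that also occur in \cite{Sun}. In addition, an energy bound that is linear in $T$ and does not contain the weight parameter is stated for a different system in \cite[Theorem 2]{Yan}. To our knowledge, the counting step that makes the drift unnecessary is new.

Section \ref{sys} recalls the model and the scheduler. Section \ref{perf} presents the guarantee, whose complete proof consists of Appendices \ref{a1} and \ref{a2}. Section \ref{const} examines the definition of $\theta_n$, and Section \ref{con} concludes.

\section{System Model and Problem Formulation}\label{sys}

\subsection{System Overview}

We adopt the setting of \cite{Sun}. A PS and $N$ devices train for $T$ rounds. The indicator $\beta_{n,t}\in\{0,1\}$ equals $1$ when device $n$ is scheduled in round $t$, and otherwise we call the device \emph{idle}. An idle device spends no energy, while a scheduled one spends
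\begin{align}\label{energy}
E_{n,t}=\frac{\sigma_t^2}{h_{n,t}^2}\lVert\tilde{\g}_{n,t}\rVert_2^2+e_nL_b .
\end{align}
Here $\sigma_t$ is the power scalar, $h_{n,t}$ the channel gain, $\tilde{\g}_{n,t}$ the local stochastic gradient, $e_n$ the computation energy per sample, and $L_b$ the batch size. The gains and gradient norms are arbitrary sequences.

When it decides, the PS has only an estimate $\tilde E_{n,t}\ge0$. In \cite{Sun}, this is obtained by inserting the observed gain and the last reported gradient norm into \eqref{energy}. We write $\delta_0\triangleq\max_{n,t}|\tilde E_{n,t}-E_{n,t}|$.

\subsection{Problem Formulation}

If $b_t=\sum_n\beta_{n,t}$ devices are scheduled in round $t$, the loss of that round is
\begin{align}\label{loss}
U_t\triangleq\frac{l\eta_t^2}{2}\left(\frac{G^2}{L_bb_t}+\frac{\sigma_0^2s}{\sigma_t^2b_t^2}\right),
\end{align}
with $U_t=+\infty$ for $b_t=0$. The positive parameters $l$, $\eta_t$, $G^2$, $\sigma_0^2$ and $s$ are the smoothness constant, learning rate, gradient variance bound, noise variance and model dimension. The convergence analysis in \cite{Sun} motivates \eqref{loss} but plays no role in the scheduling guarantee. Our proof uses only the nonnegativity of \eqref{energy} and \eqref{loss}.

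Device $n$ has a total budget $\bar E_n\ge0$, and its budget per round is $a_n\triangleq\bar E_n/T$. The offline problem is
\begin{align}
\mathcal{P}1:~\min_{\{\beta_{n,t}\}}~\sum_{t=1}^TU_t
\qquad\text{s.t.}\quad\sum_{t=1}^T\beta_{n,t}E_{n,t}\le\bar E_n,~~\forall n.
\end{align}
Let $\{\beta^*_{n,t}\}$ be an optimal schedule, with losses $U_t^*$. We take these to be finite, as otherwise there is nothing to prove.

\subsection{Dynamic Device Scheduling Algorithm}

The algorithm of \cite{Sun} fixes a weight $V>0$ and starts from virtual queues $q_{n,1}=0$. In round $t$, it picks a minimizer $\{\beta^\ddagger_{n,t}\}_{n=1}^N$ of
\begin{align}
\mathcal{P}2:~\min_{\beta_{1,t},\ldots,\beta_{N,t}\in\{0,1\}}~VU_t+\sum_{n=1}^N\beta_{n,t}q_{n,t}\tilde E_{n,t},
\end{align}
with ties broken arbitrarily. It incurs the loss $U_t^\ddagger$ and sets
\begin{align}\label{queue}
q_{n,t+1}=\max\left\{q_{n,t}+\beta^\ddagger_{n,t}E_{n,t}-a_n,\,0\right\}.
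\end{align}
As in \cite{Sun}, the online and offline schedules are evaluated on the same sequences $\{\sigma_t\}$ and $\{E_{n,t}\}$. All bounds below hold on every sample path.

\section{Performance Analysis}\label{perf}

Let $k_n\triangleq\sum_{t=1}^T\beta^\ddagger_{n,t}$ count the rounds in which the algorithm schedules device $n$. The following lemma bounds the energy and the loss in terms of these counts.

\begin{lemma}\label{lem}
Let $\theta_n\ge0$ be such that $E_{n,t}\le a_n+\theta_n$ whenever $\beta^\ddagger_{n,t}=1$ or $\beta^*_{n,t}=1$. Then
\begin{align}
\sum_{t=1}^T\beta^\ddagger_{n,t}E_{n,t}&\le\bar E_n+k_n\theta_n,\quad\forall n,\label{count_E}\\
V\sum_{t=1}^T\left(U_t^\ddagger-U_t^*\right)&\le\sum_{n=1}^Nk_n(T-k_n)\,\theta_n(a_n+\theta_n+\delta_0).\label{count_U}
\end{align}
\end{lemma}
\begin{proof}
The argument is in Appendix \ref{a1}.
\end{proof}

Taking the worst value of each $k_n$ gives the guarantee of Sun \emph{et al.}

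\begin{theorem}[{\cite[Theorem 2 and Appendix C]{Sun}}]\label{thm}
Let $\theta_1,\ldots,\theta_N$ satisfy
\begin{align}\label{theta}
\left|\beta_{n,t}E_{n,t}-\frac{\bar E_n}{T}\right|\le\theta_n
\qquad\text{for all $n,t$ and }\beta_{n,t}\in\{\beta^\ddagger_{n,t},\beta^*_{n,t}\},
\end{align}
and put $\theta_0\triangleq\frac12\sum_{n=1}^N\theta_n^2$. Then
\begin{align}\label{bound_U}
\sum_{t=1}^TU_t^\ddagger\le\sum_{t=1}^TU_t^*+\frac{\theta_0T^2+T(T-1)\delta_0\sum_{n=1}^N\theta_n}{V},
\end{align}
and every device $n$ satisfies
\begin{align}\label{bound_E}
\sum_{t=1}^T\beta^\ddagger_{n,t}E_{n,t}\le\bar E_n+\sqrt{2V\sum_{t=1}^TU_t^*+2\theta_0T^2+2T(T-1)\delta_0\sum_{m=1}^N\theta_m}~.
\end{align}
\end{theorem}
\begin{proof}
Appendix \ref{a2} derives both bounds from Lemma \ref{lem}.
\end{proof}

Condition \eqref{theta} is the meaning that $\theta_n$ has in \cite[Appendix C]{Sun}. There it is defined as $\max_t|\beta_{n,t}E_{n,t}-\bar E_n/T|$, and is applied to the online schedule in the drift bound and to the offline schedule in the final comparison.

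The counting step is what delivers the constant in \eqref{bound_U}. Charging every round with the usual estimate $q_{n,t}\le(t-1)\theta_n$ would give $2\theta_0T(T-1)$ in place of $\theta_0T^2$. The proof also shows how much the guarantee says. The energy bound does not use $\mathcal{P}2$ at all. The loss bound uses neither the optimality nor the feasibility of $\{\beta_{n,t}^*\}$, so it holds against any schedule that obeys \eqref{theta}, including one that ignores the budgets.

\section{The Definition of $\theta_n$}\label{const}

This section treats the two other ways in which $\theta_n$ could be read in \cite{Sun}. The proof of Theorem \ref{thm} does not depend on it.

\subsection{Omitting the Scheduling Indicator}

The statement of \cite[Theorem 2]{Sun}, unlike its proof, uses the constant
\begin{align}
\hat\theta_n\triangleq\max_t|E_{n,t}-a_n|,
\end{align}
which overlooks the deviation $a_n$ of an idle round. This constant meets the hypothesis of Lemma \ref{lem}. Hence \eqref{count_E} and \eqref{count_U} always hold with $\theta_n=\hat\theta_n$, and so does the energy bound \eqref{bound_E}, which follows from \eqref{count_E} alone. If $\hat\theta_n\ge a_n$ for all $n$, then $\hat\theta_n$ satisfies \eqref{theta}, and the loss bound \eqref{bound_U} holds with it too. The next example shows that \eqref{bound_U} can fail otherwise, in which case \eqref{count_U} serves as its replacement.

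Take $N=T=2$ and $0<\theta\le a$, and let
\begin{align}
\bar E_1=\bar E_2=2a,\qquad E_{1,t}=\tilde E_{1,t}=a,\qquad E_{2,t}=\tilde E_{2,t}=a+\theta .
\end{align}
Such values arise from constant gradient norms and constant, exactly observed channels. Let $d_t$ be the decrease of $VU_t$ when two devices are scheduled instead of one. By \eqref{loss}, $d_t$ is a positive multiple of $V\eta_t^2$, so we may choose the learning rates such that
\begin{align}
0<d_1<d_2<\theta(a+\theta).
\end{align}
By enlarging $V$, this can be done with arbitrarily small learning rates.

In round $1$ the queues are empty and the algorithm schedules both devices, so that $q_{1,2}=0$ and $q_{2,2}=\theta$. In round $2$ it schedules only device $1$, because the price $\theta(a+\theta)$ of device $2$ exceeds $d_2$. Offline, device $1$ can afford both rounds and device $2$ exactly one, and the optimum uses device $2$ in round $2$ since $d_2>d_1$. Therefore
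\begin{align}\label{gap}
V\sum_{t=1}^2\left(U_t^\ddagger-U_t^*\right)=d_2-d_1,
\end{align}
which can be arbitrarily close to $\theta(a+\theta)$.

Here $\hat\theta_1=0$, $\hat\theta_2=\theta$ and $\delta_0=0$, so \eqref{bound_U} with these constants would bound \eqref{gap} by $2\theta^2$. For every $\theta<a$, suitable $d_1$ and $d_2$ violate this. For instance, $a=9$, $\theta=1$, $d_1=1$ and $d_2=9$ give $8>2$. For $\theta=a$, the constants $\theta_1=0$ and $\theta_2=a$ do satisfy \eqref{theta}, and the example shows that the term $\theta_0T^2$ in Theorem \ref{thm} is tight at $T=2$.

\subsection{Using the Online Schedule Only}

One could also take the maximum in \cite[Appendix C]{Sun} over the online schedule alone. The argument in \cite{Sun} does not cover this reading, since it bounds the offline deviations by $\theta_n$ as well. The conclusion is nevertheless true, by a separate argument that uses the offline energy constraint and the standard quadratic queue inequality.

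\begin{proposition}\label{prop}
Bounds \eqref{bound_U} and \eqref{bound_E} remain valid with $\theta_n=\max_t|\beta^\ddagger_{n,t}E_{n,t}-a_n|$.
\end{proposition}
\begin{proof}
This extension is proved in Appendix \ref{a3}.
\end{proof}

\section{Conclusions}\label{con}

We have derived the scheduling guarantee of \cite{Sun} by counting the scheduled and idle rounds of each device. The argument dispenses with Lyapunov drift and yields smaller bounds on both the loss and the energy overuse. We have also shown that the constant $\theta_n$ must account for idle rounds. Our tightness example has two rounds and exact estimates, and we have not determined the best constants for longer horizons or for $\delta_0>0$.

\appendices

\section{Proof of Lemma \ref{lem}}\label{a1}

Device $n$ spends at most $a_n+\theta_n$ in each of its $k_n$ scheduled rounds, and $k_na_n\le\bar E_n$. This gives \eqref{count_E}.

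By \eqref{queue}, its queue grows by at most $\theta_n$ in a scheduled round and does not grow in an idle one. Hence $0\le q_{n,t}\le k_n\theta_n$ for all $t$.

The offline decision of round $t$ is a candidate in $\mathcal{P}2$, so
\begin{align}\label{compare}
V\left(U_t^\ddagger-U_t^*\right)\le\sum_{n=1}^N\left(\beta^*_{n,t}-\beta^\ddagger_{n,t}\right)q_{n,t}\tilde E_{n,t}.
\end{align}
The $n$-th term can be positive only if $\beta^\ddagger_{n,t}=0$ and $\beta^*_{n,t}=1$. There are at most $T-k_n$ such rounds, and in each of them the term equals $q_{n,t}\tilde E_{n,t}\le k_n\theta_n(a_n+\theta_n+\delta_0)$. Summing \eqref{compare} over $t$ gives \eqref{count_U}. \hfill$\square$

\section{Proof of Theorem \ref{thm}}\label{a2}

Condition \eqref{theta} implies the hypothesis of Lemma \ref{lem}. Bound \eqref{bound_E} follows from \eqref{count_E}, because $k_n\theta_n\le T\theta_n\le\sqrt{2\theta_0T^2}$ and the other terms under the root are nonnegative.

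In \eqref{count_U}, a device with $k_n=T$ contributes zero. Any other device has an idle round, where \eqref{theta} reads $a_n\le\theta_n$. Its contribution is thus at most
\begin{align}
k_n(T-k_n)\left(2\theta_n^2+\delta_0\theta_n\right)
\le\left\lfloor\frac{T^2}{4}\right\rfloor\left(2\theta_n^2+\delta_0\theta_n\right)
\le\frac{\theta_n^2}{2}T^2+T(T-1)\delta_0\theta_n .
\end{align}
Summing over $n$ and dividing by $V$ gives \eqref{bound_U}. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{a3}

The proofs of \eqref{count_E} and \eqref{bound_E} involve only the online schedule, so they still apply. For \eqref{bound_U}, fix a device, drop its index, and let $R\triangleq\sum_t(\beta_t^*-\beta_t^\ddagger)q_t\tilde E_t$, where $t$ runs from $1$ to $T$. By \eqref{compare}, it suffices to show $R\le\frac12\theta^2T^2+T(T-1)\delta_0\theta$. If the device is never idle, then $R\le0$. We may therefore assume $a\le\theta$.

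Put $y_t\triangleq\beta_t^\ddagger E_t-a$, and choose $r\in\{1,\ldots,T\}$ with $q_r$ largest. The offline constraint gives $\sum_tq_t\beta_t^*E_t\le Taq_r$, and so
\begin{align}
R\le\delta_0\sum_tq_t+a\sum_t(q_r-q_t)-\sum_tq_ty_t .
\end{align}
Since $q_1=0$ and $|q_{t+1}-q_t|\le\theta$, we have $q_t\le(t-1)\theta$ and $q_r-q_t\le|r-t|\theta$. Each of the first two sums is therefore at most $\frac12T(T-1)\theta$. Summing $q_{t+1}^2\le(q_t+y_t)^2\le q_t^2+2q_ty_t+\theta^2$ over $t$ gives $-\sum_tq_ty_t\le\frac12T\theta^2$. With $a\le\theta$, these estimates yield $R\le\frac12\theta^2T^2+\frac12T(T-1)\delta_0\theta$. \hfill$\square$

\end{document}
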